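# Limits of Sketch Tomography: Matrix Product States That Classical Shadows Certify but Do Not Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch tomography recovers a matrix product state (MPS) from random Pauli measurements, provided that well-conditioned sketches are available. We ask whether sketching can efficiently recover every MPS that these measurements determine. The answer is no, already at bond dimension four. We construct pure $n$-qubit states that can be certified against all other states from polynomially many random Pauli measurements, and that maximum likelihood estimation recovers from polynomially many such measurements. For these states, every sketching procedure needs $2^{\Omega(\sqrt n)}$ sketches or precision $2^{-\Omega(\sqrt n)}$, even if its sketches are global and adaptively chosen. Moreover, no polynomial-time algorithm recovers them from the raw data unless learning parity with noise is easy. A two-round procedure attains the sketching bound up to the constant in the exponent. For bond dimension $4\le a\le 2^{\sqrt n}$, the cost of sketching on this class is $2^{\Theta(\sqrt{n\log a})}$.

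**Keywords:** Quantum state tomography, Classical shadow, Matrix product state, Statistical query

## 1 Introduction

An MPS on $n$ qubits has few parameters, so one hopes to reconstruct it from few and simple measurements. Tang, Chen, Khoo and Ying [1] do this with the classical shadow protocol [2], which measures each qubit in an independent random Pauli basis. Their procedure, sketch tomography, estimates a list of observables called sketches. It then solves small linear systems for a tensor train (TT) representation of the density matrix. Its guarantee is polynomial when the sketches and the tensor components are well conditioned.

Some hypothesis is needed. The states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ give identical statistics unless no qubit is measured in the $Z$ basis, which has probability $(2/3)^n$. In that example the data lack the information, and every estimator fails. We ask whether this is the only obstacle:

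*If polynomially many random Pauli measurements determine an MPS, can suitable sketches recover it at polynomial cost?*

We show that they cannot, and we determine the cost. Consider MPS of bond dimension $a$ that the measurements separate from all other states with inverse-polynomial strength. Maximum likelihood estimation (MLE) recovers each of them from polynomially many measurements. Sketching recovers each of them at cost $2^{O(\sqrt{n\log a})}$, and this is optimal up to the constant in the exponent. At $a=4$, any efficient postprocessing of the measurements would solve learning parity with noise (LPN).

The hard states are superpositions of two branches. One branch is a product of cat states whose signs form a secret. In the other branch, the two halves of each cat are joined by a path of low-amplitude domain walls. These paths make every relative phase testable. The secret appears only in the interference between the branches, where it takes the form of a noisy parity.

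Appendix A reviews related work. The closest results are the hardness of learning hidden Markov models [4, 5] and the certification method of [6], and we use ideas from both. To our knowledge, the information–computation gaps known for tomography from local measurements, such as those in [7], do not cover pure MPS of bounded bond dimension.

## 2 Procedure

A *record* is a pair $b=(\beta,o)$, with a basis $\beta\in\{X,Y,Z\}^n$ and outcomes $o\in\{0,1\}^n$. Let $|b\rangle$ be the corresponding product eigenvector. A random Pauli measurement of a density matrix $\sigma$ returns $b$ with probability
$$P_\sigma(b)=3^{-n}\langle b|\sigma|b\rangle .$$
We write $\mathrm{MPS}(n,a)$ for the unit vectors that are open-boundary MPS of bond dimension at most $a$. The target is $\rho=|\psi\rangle\langle\psi|$, and $P_\psi=P_\rho$.

We first say what it means for the measurements to determine a state.

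**Definition 1** (Visible state). A pure state $\psi$ is *$\kappa$-visible* if every $n$-qubit density matrix $\sigma$ satisfies
$$\mathrm{TV}(P_\psi,P_\sigma)\ \ge\ \kappa\,\bigl(1-\langle\psi|\sigma|\psi\rangle\bigr).$$

The competitor $\sigma$ may be mixed and need not be an MPS. We next define sketching, in a form that imposes no locality. For a real function $f$ of one record, put
$$\|f\|_{\mathrm{sh}}^2=\max_\sigma\ \mathbb E_{P_\sigma}f^2 .$$
If $f$ is the single-shot shadow estimate of an observable, this is the squared shadow norm of [2].

**Definition 2** (Sketching procedure). A *sketching procedure with $q$ sketches and tolerance $\tau$* chooses functions $f_1,\dots,f_q$ with $\|f_i\|_{\mathrm{sh}}\le1$. For each it receives a number within $\tau$ of $\mathbb E_{P_\psi}f_i$, and it then outputs a matrix $\tilde\rho$. It may use randomness, earlier answers and unlimited computation. It must succeed whichever admissible answers it receives. Its *cost* is $\max(q,1/\tau)$.

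This is the statistical query model [3] with the shadow norm as normalization. Sketch tomography is an instance with $O(na^4)$ sketches, since its analysis in [1] uses only bounds on the errors of the estimated sketches.

Our procedure has two rounds. It cuts the chain into intervals of length $L$. The first round performs full tomography on each interval, at cost $2^{O(L)}$. Each reduced state has rank at most $a^2$, so this confines $\psi$ to a known subspace of dimension $a^{O(n/L)}$. The second round takes linear sketches adapted to that subspace and fits a density matrix to them by convex optimization. The two costs balance at $L\approx\sqrt{n\log_2a}$.

### 2.1 Performance guarantee

Visibility is enough for statistical recovery.

**Proposition 1** (Informal version of the MLE bound). *Let $\psi\in\mathrm{MPS}(n,a)$ be $\kappa$-visible. Given $\mathrm{poly}(n,a,1/\kappa,1/\varepsilon)$ records, with high probability every state in $\mathrm{MPS}(n,a)$ whose likelihood is at least that of $\psi$ has Frobenius error at most $\varepsilon$.*

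The likelihood condition is the stopping rule of the MLE experiments in [1]. Visibility is also enough for sketching at subexponential cost, with no assumption on conditioning.

**Proposition 2** (Informal version of the upper bound). *The two-round procedure recovers every $\kappa$-visible $\psi\in\mathrm{MPS}(n,a)$ to Frobenius error $\varepsilon$. Its cost, number of records and running time are at most $2^{O(\sqrt{n\log a})}\,\mathrm{poly}(1/\kappa,1/\varepsilon)$.*

Appendices E and D give the formal versions of these two results.

### 2.2 Lower bound for sketching

**Proposition 3** (Informal version of the lower bound). *Let $4\le a\le2^{\sqrt n}$. There is a family of $\Omega(a^{-3}n^{-4})$-visible states in $\mathrm{MPS}(n,a)$ on which every sketching procedure with Frobenius error $1/10$ has cost $2^{\Omega(\sqrt{n\log a})}$.*

This bound is unconditional. Together with Proposition 2, it shows that the optimal cost at this visibility and accuracy is
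$$2^{\Theta(\sqrt{n\log a})},$$
although $\mathrm{poly}(n,a)$ records suffice for MLE.

### 2.3 Computational lower bound

An algorithm could also inspect individual records. In $\mathrm{LPN}(M)$, one must find a uniformly random $s\in\mathbb F_2^M$ from samples $(u,\,s\cdot u+e)$, where $u$ is uniform and $e\sim\mathrm{Ber}(1/16)$ is independent. This problem is widely believed to need superpolynomial time, also on a quantum computer.

**Proposition 4** (Informal version of the reduction). *Suppose that a polynomial-time algorithm, given random Pauli records of any $\Omega(n^{-4})$-visible state in $\mathrm{MPS}(n,4)$, outputs a TT with Frobenius error $1/10$. Then $\mathrm{LPN}(\lfloor\sqrt n\rfloor)$ can be solved in polynomial time.*

By Proposition 1, it is therefore also LPN-hard to train an MPS of bond dimension four until it reaches the likelihood of the true state. This holds even though the model contains the truth. Appendix F proves both lower bounds.

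## 3 Example with Bond Dimension Four

### 3.1 The states

Fix a nonzero secret $s\in\mathbb F_2^m$. Measuring $\sum_u(1+\frac12(-1)^{s\cdot u})|u\rangle$ in the $Z$ basis gives a noisy parity distribution. This state is nevertheless easy to learn, because $\langle X_j\rangle$ reveals $s_j$.

One can hide $X_j$ by replacing each bit with a long block $0^\ell$ or $1^\ell$. The resulting state is not visible, because the relative phase of $0^\ell$ and $1^\ell$ is then almost never measured.

We restore visibility by adding a bridge of domain walls to the branch that does not contain the secret:
$$\psi_s\ \propto\ \bigotimes_{j=1}^m\Bigl(|0^\ell\rangle+|1^\ell\rangle+\eta\sum_{0<i<\ell}|1^i0^{\ell-i}\rangle\Bigr)\;+\;\frac12\bigotimes_{j=1}^m\Bigl(|0^\ell\rangle+(-1)^{s_j}|1^\ell\rangle\Bigr).\tag{1}$$
Here $\eta=1/(20m\ell)$, and each symbol is repeated on $t=O(\log n)$ qubits. There are $m=\lfloor\sqrt n\rfloor$ blocks of $\ell t\approx\sqrt n$ qubits.

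### 3.2 What the records contain

The amplitudes in (1) are positive on a product of paths. Someone who knows $s$ can test the ratio of neighboring amplitudes from random Pauli records. These ratios determine the state, and this gives visibility.

The same tests do not isolate any bit of $s$. As soon as one block lies on its bridge, the second branch vanishes. Except with probability $2^{-\Omega(\sqrt n)}$, every block has a qubit measured in the $Z$ basis. The record is then compatible with at most one string $u$ of block values, and its probability depends on $s$ only through $s\cdot u$. Lemma 2 shows that this dependence has bounded likelihood ratio, so the parity is noisy.

The difficulty comes from the random choice of bases. In the single setting $X^{\otimes n}$, the product of the outcomes in block $j$ has mean close to $1$ if $s_j=0$, and close to $3/5$ if $s_j=1$.

### 3.3 Few-body sketches

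The few-body sketches analyzed in [1] fail on (1) even with infinite data. Let $s$ have weight at least $m/2$, let $A$ be a set of fewer than $m/2$ qubits, and let $n$ be large.

The set $A$ misses some block with $s_j=1$. The two branches are orthogonal on that block, so the cross terms vanish in the reduced state on $A$. The set $A$ also contains no whole block, so the partial trace removes every sign in the second branch. The normalization does not depend on $s$. Hence all these secrets give exactly the same reduced state on $A$.

## 4 Conclusion

Random Pauli measurements can determine an MPS that sketching cannot recover at polynomial cost. For visible states the optimal cost is $2^{\Theta(\sqrt{n\log a})}$. Under the LPN assumption, the conditioning hypotheses of sketch tomography cannot be replaced by visibility in any efficient algorithm.

Our results leave open bond dimensions two and three, and the case of visibility independent of $n$. They also do not fix the optimal running time outside the sketching model, since $\mathrm{LPN}(M)$ can be solved in time $2^{O(M/\log M)}$ [8].

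## Appendix A Literature review

**Tomography of matrix product states.** With entangling operations, every MPS can be learned in polynomial time [9], and there are agnostic versions of this result [12, 13]. Reconstructions from local data assume invertibility or conditioning [1, 9, 10, 11]. Exponential sample lower bounds are known for nonadaptive single-qubit measurements [15, 16], and the GHZ obstruction is discussed in [14]. In those examples the data lack the required information. In ours they contain it.

**Hardness of learning.** Noisy parities make probabilistic automata and hidden Markov models hard to learn [4, 5]. They have the same effect on the output distributions of quantum circuits in a fixed basis [17]. Section 3.1 explains why these reductions do not directly give visible pure states. Low-degree hardness is known for state designs and random circuit states [7], and [18] treats locally indistinguishable states under local statistical queries. States that can be certified but not learned from measurement data are used in [19, 20], under conjectures on the hardness of learning those states. Our states are easy to learn from copies, and their hardness from Pauli records follows from LPN.

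**Techniques.** The Hamiltonian in Lemma 3 is essentially that of the shadow overlap [6], which measures all but a few qubits in the $Z$ basis. We add a repetition encoding so that uniformly random bases can measure it. The bridge resembles the unary clock of [22]. The Parseval argument for parities follows [3, 21]. Restricting to the supports of reduced states is used in [9, 14, 23], and the likelihood argument is standard [24]. The new contributions are the two-branch family, which is both visible and hard, and the matching bounds.

## Appendix B Notations

We write $\mathrm{TV}(P,Q)=\frac12\sum_b|P(b)-Q(b)|$ and $\Lambda=\sqrt{n\log_2a}$. For a function $h$ of a record, define
$$W_h=\sum_b3^{-n}h(b)\,|b\rangle\langle b| .$$
Then $\mathbb E_{P_\sigma}h=\mathrm{tr}(W_h\sigma)$ and $\|W_h\|\le\max|h|$, because $\sum_b3^{-n}|b\rangle\langle b|=I$.

For a distribution $\pi$ on a hypercube and a complex function $g$ on its support, define
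$$\mathcal D_\pi(g)=\sum_{\{x,y\}}\min(\pi(x),\pi(y))\,|g(x)-g(y)|^2 .$$
The sum runs over *edges*, meaning pairs in the support that differ in one bit.

We use two standard facts. A unit vector lies in $\mathrm{MPS}(n,a)$ exactly when its Schmidt rank at every cut of the chain is at most $a$ [25]. Also, $\|\sigma-|\psi\rangle\langle\psi|\|_F^2\le2(1-\langle\psi|\sigma|\psi\rangle)$ for every density matrix $\sigma$.

## Appendix C Details for the hard states

### C.1 Construction

Throughout this appendix, $n$ is larger than an absolute constant and $4\le a\le2^{\sqrt n}$. Set
$$k=\lfloor\log_2a\rfloor-1,\qquad K=2^k,\qquad t=\lceil\log_{3/2}(2n)\rceil,$$
$$m=\lfloor\sqrt{n/k}\rfloor,\qquad\ell=\lfloor\sqrt{nk}/t\rfloor,\qquad M=mk,\qquad N=m\ell,\qquad\eta=\frac1{10mK\ell}.$$
Then $Nt\le n$ and $k\le n^{-1/4}\sqrt{nk}$. Consequently $\ell\ge6k$ and $M\ge0.9\sqrt{nk}$. Also $k\ge\frac13\log_2a$, so $\Lambda\le2\sqrt{nk}$.

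Fix a linear map $c:\mathbb F_2^k\to\mathbb F_2^\ell$ such that $c(u)$ has weight at least $\ell/4$ for all $u\ne0$. One exists, because by Hoeffding's inequality a random linear map fails with probability at most $2^ke^{-\ell/8}<1$. For $k=1$, take $c(1)=1^\ell$.

Let $\mathcal C$ be the image of $c$. Let $\mathcal T\supseteq\mathcal C$ consist of the strings obtained by replacing a suffix of a codeword with zeros. Then $|\mathcal T\setminus\mathcal C|\le K\ell$. Put
$$\omega=\sum_{x\in\mathcal C}|x\rangle+\eta\sum_{x\in\mathcal T\setminus\mathcal C}|x\rangle .$$

The repetition isometry from $N$ qubits to $n$ qubits is
$$R|x\rangle=|x_1\rangle^{\otimes t}\cdots|x_N\rangle^{\otimes t}|0\rangle^{\otimes(n-Nt)} .$$
The $t$ copies of one bit form a *group*. The groups are divided into $m$ consecutive *blocks* of $\ell$ groups each. The last $n-Nt$ qubits are *padding*.

For $u=(u_1,\dots,u_m)\in(\mathbb F_2^k)^m=\mathbb F_2^M$, write $|\bar u\rangle=R|c(u_1)\cdots c(u_m)\rangle$. Define
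$$\Omega=R\,\omega^{\otimes m},\qquad\Phi_s=\sum_u(-1)^{s\cdot u}|\bar u\rangle\quad(s\in\mathbb F_2^M).$$
These vectors are tensor products over the blocks and the padding. They satisfy
$$\langle\Phi_s|\Phi_{s'}\rangle=2^M\delta_{ss'},\qquad\langle\Phi_s|\Omega\rangle=2^M\delta_{s0},\qquad\|\Omega\|^2=2^M\nu,\tag{2}$$
where $1\le\nu\le(1+\eta^2\ell)^m\le e^{1/400}<1.003$. For $s\ne0$, the hard state is the unit vector
$$\psi_s=\Gamma^{-1/2}\bigl(\Omega+\tfrac12\Phi_s\bigr),\qquad\Gamma=2^M\bigl(\nu+\tfrac14\bigr).$$
We write $\rho_s=|\psi_s\rangle\langle\psi_s|$ and $P_s=P_{\psi_s}$. For $a=4$ this is the state (1).

**Lemma 1.** *Each $\psi_s$ lies in $\mathrm{MPS}(n,a)$, and $\|\rho_s-\rho_{s'}\|_F>0.8$ for $s\ne s'$.*

*Proof.* At a cut that splits no block, $\Omega$ and $\Phi_s$ have Schmidt rank one. Now consider a cut inside a block, and suppose that the last qubit to its left belongs to the $i$th group of that block. The factor of $\Phi_s$ on this block has $K$ terms, so its Schmidt rank is at most $K$.

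For the factor of $\Omega$, the nonzero rows of the unfolding matrix are indexed by prefixes $x_1\cdots x_i$ of strings in $\mathcal T$. At most $K-1$ of these are prefixes of a nonzero codeword. Any other prefix forces $x_i=\dots=x_\ell=0$, so its row is a multiple of $\langle0\cdots0|$. The rank is again at most $K$. Thus $\psi_s$ has Schmidt rank at most $2K\le a$ at every cut.

By (2), $\langle\psi_s|\psi_{s'}\rangle=\nu/(\nu+\frac14)<0.801$. Hence $\|\rho_s-\rho_{s'}\|_F^2>2(1-0.801^2)>0.64$. ∎

### C.2 Distribution of the records

Call a basis *good* if, in every block, each nonzero encoded codeword has a $1$ on some qubit measured in the $Z$ basis. A uniform basis fails to be good with probability
$$p_0\le mK(2/3)^{\ell t/4}\le2^{-\sqrt{nk}/8}.\tag{3}$$
The last step uses $\frac14\log_2\frac32>0.146$ and $k+t+\log_2m=o(\sqrt{nk})$.

Let $b$ have a good basis. By linearity, distinct codewords differ on the $Z$-measured qubits of each block. So at most one $u$ satisfies $\langle b|\bar u\rangle\ne0$. If one does, call $b$ *decodable*, denote that string by $u(b)$, and set
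$$r(b)=\frac{\langle b|\Omega\rangle}{\langle b|\bar u\rangle},\qquad\lambda(b)=\frac{\operatorname{Re}r(b)}{|r(b)|^2+\frac14}.$$
None of these definitions involves $s$.

**Lemma 2.** *If $b$ is decodable, then $|r(b)-1|\le1/9$ and $|\lambda(b)|\le7/8$. With $u=u(b)$ and $r=r(b)$,*
$$P_s(b)=\frac{3^{-n}|\langle b|\bar u\rangle|^2}{\Gamma}\Bigl(|r|^2+\tfrac14+(-1)^{s\cdot u}\operatorname{Re}r\Bigr).\tag{4}$$
*If $b$ has a good basis and is not decodable, then $P_s(b)=3^{-n}|\langle b|\Omega\rangle|^2/\Gamma$.*

*Proof.* The ratio $r(b)$ is a product of $m$ block factors. Within a block, all nonzero overlaps of $|b\rangle$ with computational basis states have the same modulus. Exactly one codeword has nonzero overlap. Each factor is therefore $1$ plus $\eta$ times a sum of at most $K\ell$ numbers of modulus one. It follows that
$$|r-1|\le\Bigl(1+\frac1{10m}\Bigr)^m-1\le e^{1/10}-1<\frac19 .$$
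The function $x/(x^2+\frac14)$ decreases for $x\ge\frac12$, and equals $288/337<7/8$ at $x=8/9$. This bounds $\lambda$.

Finally, $\langle b|\Phi_s\rangle=(-1)^{s\cdot u}\langle b|\bar u\rangle$ for decodable $b$, and $\langle b|\Phi_s\rangle=0$ for the other records with a good basis. Squaring the amplitude of $\psi_s$ gives both formulas. ∎

### C.3 Visibility

The next lemma turns a Poincaré inequality into visibility.

**Lemma 3.** *Let $\pi$ be a distribution on $\{0,1\}^N$, and let $A\ge1$. Suppose that $\operatorname{Var}_\pi g\le A\,\mathcal D_\pi(g)$ for all $g$. Put $\chi=\sum_x\sqrt{\pi(x)}|x\rangle$. Then $\psi=R\chi$ is $1/(240nA)$-visible.*

*Proof.* We construct a gapped Hamiltonian for $\chi$, measure it through the encoding, and penalize states outside the range of $R$.

Let $S$ be the support of $\pi$. Define
$$H=\sum_{x\notin S}|x\rangle\langle x|+\sum_{\text{edges }\{x,y\}}|e_{xy}\rangle\langle e_{xy}|,\qquad e_{xy}=\frac{\sqrt{\pi(y)}\,|x\rangle-\sqrt{\pi(x)}\,|y\rangle}{\sqrt{\pi(x)+\pi(y)}} .$$
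Then $H\chi=0$. Given a vector $\phi$, write $\phi(x)=g(x)\sqrt{\pi(x)}$ on $S$. Since $\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\ge\frac12\min(\pi(x),\pi(y))$, we have
$$\langle\phi|H|\phi\rangle\ge\sum_{x\notin S}|\phi(x)|^2+\tfrac12\mathcal D_\pi(g),\qquad\|\phi\|^2-|\langle\chi|\phi\rangle|^2=\sum_{x\notin S}|\phi(x)|^2+\operatorname{Var}_\pi g .$$
Thus $H\succeq(I-|\chi\rangle\langle\chi|)/(2A)$.

The diagonal entries $d(x)$ of $H$ lie in $[0,N]$. The only other nonzero entries join strings that differ in one bit $i$. They depend only on the remaining bits $x_{-i}$, and we denote them by $w_i(x_{-i})\in[-\frac12,0]$.

Let $p=(2/3)^t$, so that $\frac1{3n}<p\le\frac1{2n}$. Consider the following disjoint events for the basis.

- $G_0$: every group has a qubit measured in $Z$. Its probability is $(1-p)^N\ge\frac12$.
- $G_i$, for $1\le i\le N$: group $i$ has no $Z$ and an even number $y$ of $Y$'s, and every other group has a $Z$. Its probability is $\frac p2(1-p)^{N-1}\ge\frac1{12n}$.

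In a group $j$ that has a $Z$, let $\hat x_j$ be the outcome of its first $Z$-measured qubit. On $G_i$, let $\xi$ be $(-1)^{y/2}$ times the product of the $\pm1$ outcomes in group $i$. Define
$$h_1(b)=\begin{cases}d(\hat x)/\Pr(G_0)&\text{on }G_0,\\ \xi\,w_i(\hat x_{-i})/\Pr(G_i)&\text{on }G_i,\ i\ge1,\\0&\text{otherwise.}\end{cases}$$
Then $|h_1|\le6n$.

For each basis in $G_i$, the observable measured by $\xi$ exchanges $|0^t\rangle$ and $|1^t\rangle$ with no phase. For each basis in $G_0$ or $G_i$, the bits $\hat x_j$ equal $x_j$ on $R|x\rangle$. Summing over bases gives
$$W_{h_1}R=RH .$$
So the Hermitian operator $W_{h_1}$ preserves the range of $R$, and hence also its orthogonal complement.

Let $h_0(b)=1$ if two $Z$-measured qubits of one group disagree, or if a padding qubit is measured in $Z$ with outcome $1$. Otherwise let $h_0(b)=0$. The operator $W_{h_0}$ is diagonal. It vanishes on the range of $R$, and it is at least $1/9$ on every other computational basis state.

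Set $h=h_0+h_1/(108n)$. On the range of $R$, the operator $W_h$ acts as $H/(108n)$. On the complement it is at least $\frac19-\frac1{18}=\frac1{18}$. Therefore
$$W_h\psi=0,\qquad W_h\succeq\frac{I-|\psi\rangle\langle\psi|}{216nA}.$$
The values of $h$ lie in an interval of length $10/9$. For every $\sigma$, it follows that
$$\tfrac{10}9\,\mathrm{TV}(P_\psi,P_\sigma)\ \ge\ \mathbb E_{P_\sigma}h-\mathbb E_{P_\psi}h\ \ge\ \frac{1-\langle\psi|\sigma|\psi\rangle}{216nA}.\qquad∎$$

**Proposition 5.** *Every $\psi_s$ is $\kappa$-visible with $\kappa=10^{-5}a^{-3}n^{-4}$.*

*Proof.* Let $\pi_1(x)=\omega(x)^2/\|\omega\|^2$. Since $\|\omega\|^2\le2K$, we have $\pi_1\ge\eta^2/(2K)$ on $\mathcal T$. Repeatedly erasing the last $1$ joins any $x\in\mathcal T$ to $0^\ell$ by at most $\ell$ distinct edges of $\mathcal T$. By Cauchy–Schwarz along this path,
$$\operatorname{Var}_{\pi_1}g\le\max_x|g(x)-g(0^\ell)|^2\le\ell\sum_{\{x,y\}}|g(x)-g(y)|^2\le\frac{2K\ell}{\eta^2}\,\mathcal D_{\pi_1}(g).$$
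The Efron–Stein inequality bounds the variance under a product measure by the sum of the expected one-coordinate variances. It gives the same Poincaré constant for $\pi_\otimes=\pi_1^{\otimes m}$.

Write $\psi_s=R\chi$. The amplitudes of $\Gamma^{1/2}\chi$ are those of $\omega^{\otimes m}$, each multiplied by $\frac12$, $1$ or $\frac32$. So $\chi$ is nonnegative, and $\pi=\chi^2$ satisfies $\theta\pi_\otimes\le\pi\le9\theta\pi_\otimes$ for some $\theta>0$. Since variance is the least mean square distance to a constant,
$$\operatorname{Var}_\pi g\le9\theta\operatorname{Var}_{\pi_\otimes}g\le\frac{18K\ell}{\eta^2}\,\theta\,\mathcal D_{\pi_\otimes}(g)\le\frac{18K\ell}{\eta^2}\,\mathcal D_\pi(g).$$
Lemma 3 applies with $A=1800m^2K^3\ell^3\le225a^3n^3$. It gives visibility at least $1/(54000a^3n^4)$. ∎

**Remark 1.** Given $s$, the function $h$ can be evaluated in time $\mathrm{poly}(n,a)$, since it uses only $O(N)$ amplitudes. Its average over $O((\kappa\varepsilon)^{-2})$ records distinguishes $\psi_s$ from every state of infidelity at least $\varepsilon$. Certification of the hard states is thus also computationally efficient.

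## Appendix D Proof of the upper bound

Let $2\le a\le2^n$ and $L=\lceil\Lambda\rceil$. Split the chain into $J=\lceil n/L\rceil$ intervals of length at most $L$. Then $\log_2a\le L$ and $J\log_2a\le2L$. In particular, $a\le2^L$ and $J\le2^L$.

**Algorithm 1** (Two-round sketching with tolerance $\tau$).

1. For each interval $I$ and each Pauli string on $I$, sketch $3^{-L/2}$ times its single-shot shadow estimate. Combine the answers into a Hermitian estimate $\hat\rho_I$ of the reduced state $\rho_I$.
2. Let $\Pi_I$ project onto the top $\min(a^2,2^{|I|})$ eigenvectors of $\hat\rho_I$. Let $\Pi=\bigotimes_I\Pi_I$, with range $\mathcal V$ of dimension $D\le a^{2J}\le2^{4L}$.
3. Put $v_b=\Pi|b\rangle$ and $F(b)=|v_b\rangle\langle v_b|/\|v_b\|^2$, with $F(b)=0$ if $v_b=0$. Sketch the $D^2$ coordinates of $F$ in a Frobenius-orthonormal basis of the Hermitian matrices on $\mathcal V$. Call the resulting matrix $\hat F$.
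4. Define $\mathcal N(\sigma)=\sum_bP_\sigma(b)F(b)$. Output a density matrix $\tilde\rho$ on $\mathcal V$ that minimizes $\|\mathcal N(\tilde\rho)-\hat F\|_F$ to within $\tau$.

The sketches are admissible. The shadow estimate of a Pauli string of weight $w$ has second moment $3^w\le3^L$ in every state, and $\|F(b)\|_F\le1$.

**Proposition 6** (Formal version of the upper bound). *Let $\psi\in\mathrm{MPS}(n,a)$ be $\kappa$-visible, and let $\varepsilon\in(0,1)$. With*
$$\tau=(\kappa\varepsilon^2/6)^4\,2^{-16L},$$
*Algorithm 1 returns $\tilde\rho$ with $\|\tilde\rho-\rho\|_F\le\varepsilon$. It uses $q\le2^{8L+1}$ sketches and $\mathrm{poly}(2^L,1/\tau)$ arithmetic operations. The sketches can be estimated from $O(\tau^{-2}\log(q/\delta))$ records with failure probability $\delta$.*

*Proof.* We first show that $\psi$ nearly lies in $\mathcal V$. Each Pauli expectation has error at most $3^{L/2}\tau$. By orthogonality of the Pauli strings,
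$$\|\hat\rho_I-\rho_I\|_F\le6^{L/2}\tau\le2^{2L}\tau .$$
The rank of $\rho_I$ is at most $a^2$. Let $\Pi_I^*$ be a projector of the same rank as $\Pi_I$ whose range contains the support of $\rho_I$. Since $\mathrm{tr}(\Pi_I\hat\rho_I)\ge\mathrm{tr}(\Pi_I^*\hat\rho_I)$,
$$1-\mathrm{tr}(\Pi_I\rho_I)\le\mathrm{tr}\bigl[(\Pi_I^*-\Pi_I)(\rho_I-\hat\rho_I)\bigr]\le2a\,2^{2L}\tau .$$
The projectors $\Pi_I$ commute. A union bound over the intervals therefore gives
$$\mu:=\|\psi-\Pi\psi\|\le\bigl(2aJ\,2^{2L}\tau\bigr)^{1/2}\le2^{3L}\sqrt\tau<1 .$$
Let $\rho'$ be the pure state of $\Pi\psi/\|\Pi\psi\|$. Its trace distance from $\rho$ is $\mu$, so $\mathrm{TV}(P_\rho,P_{\rho'})\le\mu$.

We next bound the residual of the fit. The second round gives $\|\hat F-\mathbb E_{P_\rho}F\|_F\le D\tau$. Hence $\|\hat F-\mathcal N(\rho')\|_F\le D\tau+2\mu$. The state $\rho'$ is feasible in step 4, so $\Delta=\tilde\rho-\rho'$ satisfies
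$$\|\mathcal N(\Delta)\|_F\le2(D\tau+2\mu)+\tau\le7\cdot2^{4L}\sqrt\tau .$$

We now convert this residual into total variation. Write $P_\Delta=P_{\tilde\rho}-P_{\rho'}$. Since $\Delta$ is supported on $\mathcal V$, we have $P_\Delta(b)=3^{-n}\langle v_b|\Delta|v_b\rangle$. Also $\sum_b3^{-n}\|v_b\|^2=\mathrm{tr}\,\Pi=D$. Cauchy–Schwarz gives
$$\Bigl(\sum_b|P_\Delta(b)|\Bigr)^2\le D\sum_{b:\,v_b\ne0}\frac{P_\Delta(b)^2}{3^{-n}\|v_b\|^2}=D\,\mathrm{tr}\bigl(\Delta\,\mathcal N(\Delta)\bigr)\le14\cdot2^{8L}\sqrt\tau ,$$
where the last step uses $\|\Delta\|_F\le2$. Thus
$$\mathrm{TV}(P_{\tilde\rho},P_\rho)\le2\cdot2^{4L}\tau^{1/4}+\mu\le3\cdot2^{4L}\tau^{1/4}=\kappa\varepsilon^2/2 .$$
Visibility gives $1-\langle\psi|\tilde\rho|\psi\rangle\le\varepsilon^2/2$, and so $\|\tilde\rho-\rho\|_F\le\varepsilon$.

Finally, we count resources. There are at most $J4^L+D^2\le2^{8L+1}$ sketches, each computable on a record in time $2^{O(L)}$. The map $\mathcal N$ is a tensor product over the intervals, and each factor is a sum over at most $6^L$ local records. Step 4 is a convex least-squares problem over $D\times D$ density matrices. Every sketch has variance at most one, so median-of-means estimation, with fresh records in each round, gives the stated number of records. ∎

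## Appendix E Detail on maximum likelihood estimation

**Proposition 7** (Formal version of the MLE bound). *Let $\psi\in\mathrm{MPS}(n,a)$ be $\kappa$-visible, and let $\varepsilon,\delta\in(0,1)$. There is an absolute constant $C$ with the following property. Draw independent records $b_1,\dots,b_B$ from $P_\psi$, where*
$$B\ge\frac C{\kappa^2\varepsilon^4}\Bigl[na^2\Bigl(n+\log\frac1{\kappa\varepsilon}\Bigr)+\log\frac1\delta\Bigr].$$
*With probability at least $1-\delta$, every $\phi\in\mathrm{MPS}(n,a)$ with $\prod_iP_\phi(b_i)\ge\prod_iP_\psi(b_i)$ satisfies $\||\phi\rangle\langle\phi|-\rho\|_F\le\varepsilon$.*

*Proof.* Let $\mathcal S$ be the set of $\phi\in\mathrm{MPS}(n,a)$ with error greater than $\varepsilon$. Put $\zeta=\kappa^2\varepsilon^4/8$. For $\phi\in\mathcal S$, visibility gives $\mathrm{TV}(P_\phi,P_\psi)\ge\kappa\varepsilon^2/2$. Hence
$$\sum_b\sqrt{P_\phi(b)P_\psi(b)}\le\sqrt{1-\mathrm{TV}(P_\phi,P_\psi)^2}\le1-\zeta .$$

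Let $\gamma=2^{-n/2}\zeta/2$. In left-canonical form and after padding with zeros, each tensor component is a contraction $\mathbb C^a\to\mathbb C^{2a}$. These contractions form a unit ball of real dimension $4a^2$, which has an operator-norm $\gamma/(2n)$-net of size at most $(5n/\gamma)^{4a^2}$. Replacing all $n$ components by net points moves the vector by at most $\gamma/2$. Choose one point of $\mathcal S$ from each resulting ball that meets $\mathcal S$. This gives a $\gamma$-net $\mathcal S'\subseteq\mathcal S$ of size at most $(5n/\gamma)^{4na^2}$.

If $\|\phi-\phi'\|\le\gamma$, then for every $b$,
$$\sqrt{P_\phi(b)}\le g_{\phi'}(b):=\sqrt{P_{\phi'}(b)}+3^{-n/2}\gamma .$$
Since $\sum_b\sqrt{P_\psi(b)}\le6^{n/2}$, every $\phi'\in\mathcal S'$ satisfies
$$\mathbb E_{P_\psi}\bigl[g_{\phi'}/\sqrt{P_\psi}\bigr]\le1-\zeta+2^{n/2}\gamma=1-\zeta/2 .$$
If some $\phi\in\mathcal S$ reaches the likelihood of $\psi$, then $\prod_ig_{\phi'}(b_i)/\sqrt{P_\psi(b_i)}\ge1$ for some $\phi'\in\mathcal S'$. By Markov's inequality and a union bound, this has probability at most $|\mathcal S'|e^{-B\zeta/2}\le\delta$. ∎

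## Appendix F Proof of the lower bounds

We use the states and notation of Appendix C. By Lemma 1 and Proposition 5, these are $10^{-5}a^{-3}n^{-4}$-visible states in $\mathrm{MPS}(n,a)$.

### F.1 Sketching procedures

**Proposition 8** (Formal version of the lower bound). *Let $n$ be sufficiently large and $4\le a\le2^{\sqrt n}$. For every sketching procedure of cost at most $2^{\Lambda/40}$, there is an admissible rule for answering its sketches under which*
$$\Pr\bigl[\|\tilde\rho-\rho_s\|_F\le0.4\bigr]\le2^{-\Lambda/4}.$$
*The probability is over a uniform $s\ne0$ and the randomness of the procedure.*

*Proof.* Let $Q$ be the record distribution of the density matrix
$$\Gamma^{-1}\Bigl(|\Omega\rangle\langle\Omega|+\tfrac14\sum_u|\bar u\rangle\langle\bar u|\Bigr),$$
which does not depend on $s$. By Lemma 2, for decodable $b$,
$$P_s(b)-Q(b)=Q(b)\,\lambda(b)\,(-1)^{s\cdot u(b)} .$$
For the other records with a good basis, $P_s(b)=Q(b)$.

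Let $\mathcal B_u$ be the set of decodable records with $u(b)=u$. Since $|r|\le10/9$ and $\sum_b3^{-n}|\langle b|\bar u\rangle|^2=1$,
$$Q(\mathcal B_u)\le\frac{(10/9)^2+\frac14}\Gamma\le1.2\cdot2^{-M}.$$

Fix $f$ with $\|f\|_{\mathrm{sh}}\le1$, and define
$$\varphi(u)=\sum_{b\in\mathcal B_u}Q(b)\lambda(b)f(b),\qquad\hat\varphi(s)=\sum_u(-1)^{s\cdot u}\varphi(u).$$
The bases that are not good have probability $p_0$ under both $P_s$ and $Q$. By Cauchy–Schwarz, they contribute at most $\sqrt{p_0}$ in absolute value to each expectation of $f$. Thus
$$|\mathbb E_{P_s}f-\mathbb E_Qf|\le|\hat\varphi(s)|+2\sqrt{p_0}.$$
Parseval's identity and Cauchy–Schwarz give
$$\sum_s\hat\varphi(s)^2=2^M\sum_u\varphi(u)^2\le2^M\sum_uQ(\mathcal B_u)\sum_{b\in\mathcal B_u}Q(b)\lambda(b)^2f(b)^2\le1.2\Bigl(\frac78\Bigr)^2<1 .$$
The cost bound implies $q,\,1/\tau\le2^{\sqrt{nk}/20}$. By (3), $2\sqrt{p_0}\le\tau/2$ for large $n$. So $\mathbb E_Qf$ is an admissible answer for all but at most $4/\tau^2$ secrets.

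Answer each sketch with $\mathbb E_Qf$ when this is admissible, and with the exact expectation otherwise. Fix the randomness of the procedure, and consider the run in which every answer is $\mathbb E_Qf$. This run does not depend on $s$. It is the actual run for all but at most $4q/\tau^2$ secrets. By Lemma 1, its output is within $0.4$ of at most one $\rho_s$. Since $M\ge0.9\sqrt{nk}$, the success probability is at most
$$\frac{1+4q/\tau^2}{2^M-1}\le2^{-\sqrt{nk}/2}\le2^{-\Lambda/4}.\qquad∎$$

### F.2 Arbitrary algorithms

**Proposition 9** (Formal version of the reduction). *Let $n$ be sufficiently large and $a=4$, so that $M=\lfloor\sqrt n\rfloor$. Suppose that an algorithm reads $B$ records of $\psi_s$, runs in time $T$, and outputs the components of a TT $\tilde\rho$. Suppose that $\|\tilde\rho-\rho_s\|_F\le1/10$ with probability $\alpha$ when $s\ne0$ is uniform. Then $\mathrm{LPN}(M)$ can be solved with probability at least*
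$$\alpha-B\,2^{-\sqrt n/8}-2^{-M}.$$
*The reduction calls the algorithm once. In expectation, it uses at most $5B$ LPN samples and $\mathrm{poly}(n,B,T)$ further classical time.*

*Proof.* The secret is zero with probability $2^{-M}$, so assume $s\ne0$. We first generate records without knowing $s$. An LPN sample $(u,y)$ satisfies
$$\mathbb E\bigl[\tfrac87(-1)^y\,\big|\,u\bigr]=(-1)^{s\cdot u}.\tag{5}$$

One *trial* draws a uniform basis and rejects it if it is not good. Otherwise it performs one of the following two steps, each with probability $1/2$.

1. Draw an LPN sample $(u,y)$. Simulate the measurement of the product state $|\bar u\rangle$ in the chosen basis. This gives a decodable record $b$ with $u(b)=u$. Accept $b$ with probability
$$\tfrac13\Bigl(|r(b)|^2+\tfrac14+\tfrac87(-1)^y\operatorname{Re}r(b)\Bigr).$$
2. Simulate the measurement of $\Omega/\|\Omega\|$ in the chosen basis. Reject the record if it is decodable, and otherwise accept it with probability $\nu/3$.

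The number in step 1 is nonnegative because $|\lambda|\le7/8$. It is less than one because $|r|\le10/9$. Both steps take polynomial time, since $\Omega$ is an explicit MPS of bond dimension two with rational amplitudes.

In step 1, the record and $y$ are independent given $u$. By (4) and (5), a trial outputs a given decodable record $b$ with probability
$$\frac12\cdot2^{-M}3^{-n}|\langle b|\bar u\rangle|^2\cdot\frac13\Bigl(|r|^2+\tfrac14+(-1)^{s\cdot u}\operatorname{Re}r\Bigr)=\frac\Gamma{6\cdot2^M}\,P_s(b).$$
It outputs any other record with a good basis with probability
$$\frac12\cdot\frac{3^{-n}|\langle b|\Omega\rangle|^2}{2^M\nu}\cdot\frac\nu3=\frac\Gamma{6\cdot2^M}\,P_s(b).$$
An accepted record therefore has exactly the law $P_s$ conditioned on a good basis. A trial accepts with probability $(\nu+\frac14)(1-p_0)/6\ge\frac15$.

Collect $B$ accepted records. Their joint law is within total variation $Bp_0$ of that of $B$ true records. By (3), the algorithm returns $\tilde\rho$ with error at most $1/10$ with probability at least $\alpha-B\,2^{-\sqrt n/8}$.

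It remains to extract $s$, without assuming that $\tilde\rho$ is positive. For $z\in\mathbb F_2^M$, put
$$v(z)=2^{-M}\langle\Phi_z|\tilde\rho|\Phi_0\rangle,\qquad v^*(z)=2^{-M}\langle\Phi_z|\rho_s|\Phi_0\rangle .$$
By (2), the vectors $2^{-M/2}\Phi_z$ are orthonormal, so $\|v-v^*\|_2\le1/10$. Also by (2), $v^*$ is supported on $\{0,s\}$, and $v^*(s)=1/(2\nu+\frac12)>0.39$. Hence
$$\sum_{z:\,z_j=1}|v(z)|^2\quad\begin{cases}\ge0.29^2&\text{if }s_j=1,\\ \le0.1^2&\text{if }s_j=0.\end{cases}$$

The vector $\Phi_z$ is a product of cat states, and its $j$th factor depends only on $z_j$. Contracting with the components of $\tilde\rho$ block by block therefore expresses $v$ as a TT in $z_1,\dots,z_M$. Each of the $M$ sums above is then a standard TT contraction, computable in time $\mathrm{poly}(n,T)$. Comparing each sum with $0.04$ recovers $s$. ∎
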